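# BALLAST: MONOTONE SAFE EXPLORATION IN TABULAR CMDPS AT THE MINIMAX LEADING RATE, GIVEN A NONZERO BASELINE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider finite-horizon tabular constrained Markov decision processes in which each deployed policy must be feasible and must also earn at least as much expected reward as its predecessor. Learning starts from a known Markov baseline with safety slack at least $\kappa$, and a deployment may be an episode-level mixture. We show that the price of this requirement is governed by one local quantity: the expected sum $\Gamma$ of the baseline's squared advantages, which is positive exactly when its policy gradient is nonzero. Our algorithm, BALLAST, finds one small improvement, withholds part of it, and releases the withheld part gradually to pay for global exploration. With probability at least $1-\delta$, all $K$ deployments are feasible, their values never decrease, and the regret is
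$$\widetilde O\Big((1+H/\kappa)\sqrt{SAH^3K}+\mathrm{poly}(S,A,H,H/\kappa)/\Gamma\Big).$$
No coverage assumption or knowledge of $\Gamma$ is needed. The leading term is the minimax rate of safe exploration without monotonicity. Conversely, on every instance with Bernoulli rewards of mean in $[1/4,3/4]$ and slightly more slack than $\kappa$, every safe monotone learner stays within $O(\sqrt{H^3\Gamma})$ of the baseline value for order $1/(H\Gamma)$ episodes with constant probability.

## 1 INTRODUCTION

Safe exploration asks a learner to improve on an incumbent policy while keeping every deployment acceptable. In a constrained Markov decision process (CMDP), acceptable usually means that expected cost stays within a budget. The TRAPEZE paper (Anonymous, 2027) determined the minimax regret of this problem in the tabular case: $\widetilde\Theta((1+H/\kappa)\sqrt{SAH^3K})$, where $\kappa$ is the slack of a known baseline.

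A fixed budget does not protect progress. TRAPEZE resets its certificate at every replan, so a nearly optimal deployment can be followed by one that is mostly the baseline. Once a better policy is in service, however, that policy is the incumbent. The natural requirement is that no deployment be worse than the last.

Monotone improvement is the aim of conservative policy iteration and trust-region methods (Kakade & Langford, 2002; Schulman et al., 2015; Achiam et al., 2017). These methods take small steps whose benefit can be verified locally. Their global guarantees depend on distribution-mismatch coefficients, which can be exponential in the horizon. Optimistic methods need no such coefficient, but they try policies that may turn out to be poor. Can one learner be monotone and also explore at the optimal rate?

The obstacle is that exploration consumes slack, and a monotone learner has none: its current value is its new floor. We show that a single certified improvement is enough to overcome this. The improvement may be tiny and unrelated to the optimal policy. The learner keeps some probability on the old baseline as *ballast*. When it gives weight to an uncertain candidate, it shifts the ballast to cancel the candidate's estimated effect, and it drops a little more to cover the estimation error. The shift is undone when the candidate leaves. Only the estimation error is paid for permanently.

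**Contributions.**

- We give a feasible and monotone learner for tabular CMDPs, using episode-level mixtures, whose regret has the minimax leading term whenever the Markov baseline has $\Gamma>0$ (theorem 2). To our knowledge, this is the first guarantee combining monotone improvement with the minimax leading rate and no coverage assumption, even without a cost constraint.
- We prove that a delay of order $1/\Gamma$ is necessary, up to polynomial factors, on each individual instance with small $\Gamma$, nondegenerate Bernoulli rewards and a little spare slack (theorem 7). On such instances, the time needed to approach the *global* optimum monotonically is determined by the gradient at the *initial* policy.
- The proof has two reusable parts. One is a transfer theorem for arbitrary episodic environments in which one improvement and its size are known (theorem 5). The other is a CMDP learner that attains the minimax leading term with only logarithmically many long segments (theorem 6).

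## 2 RELATED WORK

**Fixed safety thresholds.** DOPE+ (Yu et al., 2025) and TRAPEZE keep each deployment feasible in tabular CMDPs. Kitamura et al. (2025) treat linear CMDPs, and Zuo & Stradi (2026) treat adversarial losses. Conservative exploration (Wu et al., 2016; Li et al., 2023) protects a fixed reward level that the baseline exceeds by a positive margin. None of these requirements compares successive deployments. From TRAPEZE we take frozen candidates certified by whole-trajectory returns, and the observation that planning at a fixed multiplier preserves independence across stages.

**Monotone learning.** Papini et al. (2022) obtain high-probability monotone policy-gradient steps. Agarwal et al. (2021) analyze the role of distribution mismatch in global convergence. Aridor et al. (2020) discuss bandit algorithms that are monotone on average over a prior. In classification, Bousquet et al. (2022) make any learner monotone by adding noise to its output and reducing the noise later. Ballast is a relative of that idea. Here every experiment is itself a deployment, so the degradation must be reversible and must also pay for collecting data. The first step of our lower bound resembles the unbiasedness condition of Börgers et al. (2004). Saligrama (2026) uses stopped experiments to prove lower bounds in safe control.

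**Exploration with few policy changes.** Zhang et al. (2022) combine a crude, multiplicatively accurate model with experimental design in unconstrained MDPs. Our candidate routine follows this outline. It also uses log-barrier designs as in contextual bandits (Agarwal et al., 2014; Simchi-Levi & Xu, 2022) and the subsampling device of Li et al. (2024).

Table 1: Tabular guarantees, with logarithms omitted.

| Work | Always feasible? | Monotone? | Regret |
|---|---|---|---|
| DOPE+ | Yes | No | $\kappa^{-1}H^{5/2}S\sqrt{AK}$ + lower order |
| TRAPEZE | Yes | No | $(1+H/\kappa)(\sqrt{SAH^3K}+SAH^2)$ |
| BALLAST | Yes | Yes | $(1+H/\kappa)\sqrt{SAH^3K}+\mathrm{poly}(S,A,H,H/\kappa)/\Gamma$ |

## 3 PROBLEM FORMULATION

The CMDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution and a budget $b\in(0,H)$. A *cell* is a triple $x=(s,a,h)$, and $D=SAH$ is the number of cells. A visit to $x$ produces a fresh outcome $(R,C,S')$ from an unknown law $P_x$, with reward and cost in $[0,1]$.

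We write $V_r^\pi$ and $V_c^\pi$ for expected total reward and cost, and $d^\pi(x)$ for the probability of visiting $x$. A convex combination of policies draws one component and follows it for the entire episode. Values and occupancies are affine under this operation. Let $\pi^\star$ be an optimal feasible policy, which may be taken Markov.

**Assumption 1 (Safe Markov baseline).** *The learner knows a Markov policy $\pi_0$ and a number $\kappa>0$ with $V_c^{\pi_0}\le b-\kappa$.*

Let $\mathrm{Adv}(s,a,h)=Q^{\pi_0}_{h,r}(s,a)-V^{\pi_0}_{h,r}(s)$ be the baseline's reward advantage, and define
$$\Gamma=\sum_x d^{\pi_0}(x)\,\mathrm{Adv}(x)^2 .$$
For the softmax family proportional to $\pi_0e^{\vartheta}$, the policy gradient at $\vartheta=0$ has coordinates $d^{\pi_0}(x)\mathrm{Adv}(x)$. Hence $\Gamma>0$ exactly when this gradient is nonzero. A deterministic baseline has $\Gamma=0$.

Before episode $k$, the learner selects a policy $\mu_k$ from its history. Values of $\mu_k$ are conditional on that history, including all earlier internal randomness. A run is *safe and monotone* if
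$$V_c^{\mu_k}\le b\quad\text{for all }k\le K,\qquad V_r^{\pi_0}\le V_r^{\mu_1}\le\dots\le V_r^{\mu_K}. \tag{1}$$
We write $\mathrm{Regret}(k)=\sum_{j\le k}(V_r^{\pi^\star}-V_r^{\mu_j})$.

**Normalization.** Put $r(\pi)=V_r^\pi/H$, $u(\pi)=(b-V_c^\pi)/H$, $r^\star=r(\pi^\star)$, $\sigma=\kappa/H$ and $\Lambda=2/\sigma$. Define the penalized loss
$$\ell(\pi)=r^\star-r(\pi)+\Lambda[-u(\pi)]_+ .$$
With $v=[-u(\pi)]_+$, the mixture $(\sigma\pi+v\pi_0)/(\sigma+v)$ is feasible. This gives $r(\pi)\le r^\star+v/\sigma$, and therefore
$$[-u(\pi)]_+\le\sigma\ell(\pi),\qquad |r^\star-r(\pi)|\le\ell(\pi)\le1+\Lambda . \tag{2}$$
The letters $c,c'$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\log(2DK/(\sigma\delta))$. "poly" denotes a polynomial in $S,A,H,1/\sigma$ with universal degree and coefficients.

## 4 BALLAST: ALGORITHM AND DATA FLOW

### 4.1 OPERATIONAL OVERVIEW

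BALLAST first runs $\pi_0$ until it has certified a better feasible policy. From then on it maintains a feasible *anchor* $\nu$, a ballast weight $\beta$, and an estimate $\widehat G$ of the gap $G=r(\nu)-r(\pi_0)$. Its *resting policy* is $(1-\beta)\nu+\beta\pi_0$.

There are $I=\lceil\log_2K\rceil+1$ phases, with accuracies $\eta=1,\tfrac12,\dots,2^{1-I}$. In each phase a candidate routine asks to execute policies that need be neither safe nor good. BALLAST serves these requests inside compensated mixtures. It then tests whether the routine's output should become the anchor.

### 4.2 CANDIDATE ROUTINES

A *candidate routine* with accuracy $\eta$ works in segments. In segment $e$ it executes one policy $\rho_e$ a possibly adaptive number $n_e\ge1$ of times. At the end it outputs a policy $\rho_{\rm out}$.

We say that the routine has *parameters* $(B,U,U')$, with $U\ge\sigma^{-2}$, if for each $\eta\in[1/(2K),1]$ there are known numbers $N,Q,Z$ satisfying the following.

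1. It always uses at most $B$ segments, with $\sum_en_e\le N$ and $\sum_en_e^{1/4}\le Q$.
2. With probability at least $1-\delta/(4I)$, $\sum_en_e\ell(\rho_e)\le Z$ and $\ell(\rho_{\rm out})\le\eta$.
3. $\eta N+Z+Q^2/\sigma\le U/\eta+U'$.

Set
$$L=\log(40K/\delta),\qquad \theta=\frac1{4(B+1)I^2}.$$
BALLAST appends an *audit segment* of $n_{\rm a}=\lceil4L/(\sigma\eta)^2\rceil$ executions of $\rho_{\rm out}$. Write $N^+=N+n_{\rm a}$ and $Q^+=Q+n_{\rm a}^{1/4}$.

### 4.3 THE FIRST IMPROVEMENT

While deploying $\pi_0$, record for each cell the likelihood-ratio statistic (Williams, 1992)
$$X_x=\mathbf 1\{S_h=s\}\big(\mathbf 1\{A_h=a\}-\pi_{0,h}(a|s)\big)\cdot\frac1H\sum_{t\le H}R_t .$$
After $n$ episodes, let $\bar X_x$ and $v_x$ be the sample means of $X_x$ and $X_x^2$. For a large universal $c_0$, put
$$\mathrm{rad}_x=c_0\big(\sqrt{v_x\iota_0/n}+\iota_0/n\big),\qquad \iota_0=\log(8DK/\delta).$$
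Stop as soon as some cell has $\mathrm{rad}_x\le\theta|\bar X_x|$. For that cell, let $\pi'$ agree with $\pi_0$ except that
$$\pi'_h(a'|s)=\pi_{0,h}(a'|s)\Big[1+\operatorname{sign}(\bar X_x)\big(\mathbf 1\{a'=a\}-\pi_{0,h}(a|s)\big)\Big].$$
The first anchor is $\nu=\sigma\pi'+(1-\sigma)\pi_0$, with $\widehat G=\sigma|\bar X_x|$.

### 4.4 COMPENSATED DEPLOYMENT

Let $\beta_\star$ be the ballast weight at the start of a phase, and call $\chi=\beta_\star\widehat G$ the *reserve*. A segment with candidate $\rho$ is served in blocks $j=0,1,\dots$. Block $j$ ends after $2^j$ executions of $\rho$, or earlier if the segment ends.

At the start of block $j$, let $\widehat r(\rho)$ and $\widehat u(\rho)$ be the sample means from the segment's first $2^j-1$ executions, taken to be zero when $j=0$. Let $\widehat r(\nu)$ be the anchor estimate for this phase. Put $\omega_j=\sqrt{2L/2^j}$ and $\widehat g=\widehat r(\nu)-\widehat r(\rho)$. Reading division by zero as $+\infty$, define
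$$\alpha=\min\left\{\frac14,\ \frac{\chi}{8|\widehat g|},\ \frac{\sigma\beta_\star}{2[\omega_j-\widehat u(\rho)]_+},\ \frac{\chi\,2^{3j/4}}{576\,I\sqrt L\,Q^+}\right\},\qquad \zeta=\alpha\big(2\omega_j+\theta|\widehat g|\big). \tag{3}$$
Throughout the block, deploy
$$\mu=\alpha\rho+\beta'\pi_0+(1-\alpha-\beta')\nu,\qquad \beta'=\beta-\frac{\alpha\widehat g+2\zeta}{\widehat G}. \tag{4}$$
Only episodes that draw the $\rho$ branch are passed to the routine. When the block ends, set $\beta\leftarrow\beta-4\zeta/\widehat G$.

The exponent $3/4$ balances two costs. With $n$ samples in hand, a block spends reserve of order $\alpha/\sqrt n$ and lasts about $n/\alpha$ episodes. Both are proportional to $n^{1/4}$ when $\alpha\propto n^{3/4}$.

**Algorithm 1: BALLAST.** Obtain $(\nu,\widehat G)$ as in section 4.3 and set $\beta=1/4$. For $\eta=1,\frac12,\dots,2^{1-I}$:

1. *Trim.* Set $\beta\leftarrow\min\{\beta,\eta/\widehat G\}$, then $\beta_\star=\beta$ and $\chi=\beta_\star\widehat G$.
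2. *Measure.* Deploy the resting policy until its $\nu$ branch has been drawn $N^+$ times. Let $\widehat r(\nu)$ be the sample mean.
3. *Explore.* Serve a fresh run of the routine, followed by the audit segment, using (3) and (4).
4. *Audit.* Let $\widehat r,\widehat u$ be the audit means, $\omega=\sqrt{L/n_{\rm a}}$, $v=[\omega-\widehat u]_+$ and $\underline r=\sigma(\widehat r-\omega)/(\sigma+v)$. If $\underline r\ge\widehat r(\nu)+\omega+\eta$, replace $\nu$ by $(\sigma\rho_{\rm out}+v\pi_0)/(\sigma+v)$.
5. *Calibrate.* If the anchor changed, deploy the new resting policy. Let $\widehat G_m$ be the difference of the normalized mean rewards over the first $m$ draws of its two branches. Stop at the first $m$ with $2\sqrt{L/m}\le\theta\widehat G_m$, and set $\widehat G=\widehat G_m$.

After the last phase, deploy the resting policy. The algorithm halts after $K$ episodes, whichever step it has reached.

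## 5 ANALYSIS AND UPPER BOUND

### 5.1 MAIN GUARANTEE

**Theorem 2 (Safe monotone regret).** *Under assumption 1, run BALLAST with the routine of theorem 6. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the run satisfies (1). If $\Gamma>0$, then on the same event, for every $k\le K$,*
$$k\big(V_r^{\pi^\star}-V_r^{\mu_k}\big)\le\mathrm{Regret}(k)\le\widetilde O\left(\Big(1+\frac H\kappa\Big)\sqrt{SAH^3k}+\frac{\mathrm{poly}(S,A,H,H/\kappa)}{\Gamma}\right).$$

An unconstrained MDP is the case of zero costs and $b=\kappa=H/2$. The bound is then $\widetilde O(\sqrt{SAH^3K}+\mathrm{poly}(S,A,H)/\Gamma)$.

### 5.2 CREATING AND SPENDING THE RESERVE

**Lemma 3 (First improvement).** *With probability at least $1-\delta/2$, the following holds. If the procedure of section 4.3 stops at episode $n\le K$, then $\nu$ is feasible, $|G-\widehat G|\le\theta\widehat G$ and $G\ge\sigma/n$. If $\Gamma>0$, the procedure uses at most $n_0=\lceil c\,\iota_0DH^2/(\theta^2\Gamma)\rceil$ episodes.*

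**Lemma 4 (Compensated blocks).** *The weights in (4) always form a probability vector, and the blocks of one phase reduce $\beta$ by at most $\beta_\star/(4I)$ in total. Suppose that $\nu$ is feasible and*
$$|G-\widehat G|\le\theta\widehat G,\qquad|\widehat g-(r(\nu)-r(\rho))|\le2\omega_j,\qquad|\widehat u(\rho)-u(\rho)|\le\omega_j .$$
*Then $\mu$ is feasible. Its reward is at least that of the resting policy before the block and at most that of the resting policy after it.*

**Theorem 5 (Monotone transfer).** *Consider any episodic environment with independent episodes, total reward and cost in $[0,H]$, and a baseline with slack at least $\kappa$. Start the phases of Algorithm 1 from a feasible anchor with gap $\gamma>0$ and an estimate satisfying $|\gamma-\widehat G|\le\theta\widehat G$. Use a routine with parameters $(B,U,U')$. With probability at least $1-\delta/2$, the run satisfies (1), and for all $k\le K$,*
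$$\frac{\mathrm{Regret}(k)}H\le\widetilde O\left(\sqrt{Uk}+\frac{U+U'+B^2}{\gamma}\right).$$

The initial gap $\gamma$ affects only the additive term. Lemma 3 is proved in appendix A, and the other two statements in appendix B.

### 5.3 A CANDIDATE ROUTINE WITH FEW LONG SEGMENTS

If $B$ segments have comparable lengths, then $Q^2$ is of order $B^{3/2}\sqrt N$. The $\widetilde O(SAH)$ bound on TRAPEZE's segment count is therefore too weak to give the minimax rate through theorem 5. We need almost all segments to be short.

**Theorem 6 (Tabular candidate routine).** *Under assumption 1, there is a routine with parameters $B=\widetilde O(D)$, $U=\widetilde O(D/\sigma^2)$ and $U'=\widetilde O(\mathrm{poly})$.*

*Proof sketch.* A short scouting stage learns the occupancies of low-loss policies up to constant factors and a small additive error. Each later round uses one segment and halves the loss. For every multiplier on a grid, it builds a policy that has small empirical Lagrangian gaps and covers all other such policies. Held-out data then select a mixture of two adjacent grid policies that satisfies complementary slackness. Appendix C gives the proof. □

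*Proof of theorem 2.* Condition on the event of lemma 3. Deployments of $\pi_0$ satisfy (1) and contribute at most $Hn_0$ to the regret. If this stage stops, theorem 5 applies to the remaining episodes with $1/\gamma\le n_0/\sigma$. By theorem 6,
$$H\sqrt{Uk}=\widetilde O\big((H/\kappa)\sqrt{SAH^3k}\big),\qquad n_0=\widetilde O(D^3H^2/\Gamma),$$
where the second bound uses $\Gamma\le H^3$. This proves the regret bound. The first inequality of the theorem follows from monotonicity. □

## 6 INSTANCE-WISE LOWER BOUND AND OPTIMALITY

Fix the learner's inputs, including $\pi_0,b,\kappa$ and $K$. Call the learner *admissible* if it satisfies (1) with probability at least $0.9$ on every CMDP consistent with these inputs and assumption 1. It may deploy arbitrary history-dependent policies.

**Theorem 7 (Delay on every instance).** *Let $\mathcal M$ have Bernoulli rewards with means in $[1/4,3/4]$, independent of $(C,S')$ given the cell. Suppose that $V_c^{\pi_0}\le b-\kappa-64H\Gamma$. Put $k_0=\min\{K,\lfloor1/(1000H\Gamma)\rfloor\}$, with $k_0=K$ if $\Gamma=0$. For every admissible learner, with probability at least $1/2$ on $\mathcal M$,*
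$$V_r^{\mu_k}\le V_r^{\pi_0}+5\sqrt{H^3\Gamma}\ \text{ for all }k\le k_0,\qquad \mathrm{Regret}(K)\ge k_0\big(V_r^{\pi^\star}-V_r^{\pi_0}-5\sqrt{H^3\Gamma}\big).$$

*Proof sketch.* Near $\mathcal M$ lies a model in which all policies have the same reward. There, any change of occupancy loses value under some tiny reward perturbation, so an admissible learner is unlikely to make one. Until it does, the two models are hard to tell apart. See appendix D. □

**The additive term.** Take an instance as in theorem 7 with $V_r^{\pi^\star}-V_r^{\pi_0}\ge1$ and $0<H^3\Gamma\le10^{-3}$. With probability at least $1/2$, an admissible learner fails to close half of this gap within $\lfloor1/(1000H\Gamma)\rfloor$ episodes. This holds even for a learner designed with $\mathcal M$ in mind. BALLAST closes half of the gap within $\widetilde O(\mathrm{poly}/\Gamma)$ episodes. The two bounds have the same power of $\Gamma$.

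**The leading term.** Theorem 9 of Anonymous (2027) concerns $S\ge8$, $A\ge2$, $H\ge8$ and $0<\kappa<H$. It states that a learner which is always feasible with probability $0.9$ has, on some instance and with probability at least $0.3$, regret at least $c\min\{HK,(1+H/\kappa)\sqrt{SAH^3K}\}$. Its hard instances have Markov baselines.

Prepend to those instances a cost-free stage whose action does not affect the next state. Let one action pay $1$ and the others pay $0$, and let the baseline choose the paying action with probability $1/2$. Then $\Gamma\ge1/4$. A learner for the extended instance can be run on the original by simulating this stage, with no larger regret. Hence, for $S\ge8$, $A\ge2$, $H\ge9$ and $\kappa<H-1$, the leading term of theorem 2 is optimal up to logarithms even among instances with $\Gamma\ge1/4$.

## 7 CONCLUSION

In tabular CMDPs, a nonzero gradient at a safe Markov baseline is enough to approach the global optimum with no drop in value and no infeasible deployment, with high probability. Monotonicity leaves the leading regret term unchanged up to logarithms. Its price is an additive delay proportional to $1/\Gamma$, up to polynomial factors.

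Our polynomial is much larger than TRAPEZE's lower-order term, and its best form remains open. So does the corresponding result when deployments must be Markov. The guarantees concern expected values of mixtures, so a single episode may still follow a poor or costly component.

## A PROOF OF THE FIRST-IMPROVEMENT LEMMA

Since $\pi_0$ is Markov, $A_h$ is independent of earlier rewards given $S_h$. Hence
$$m_x:=\mathbb EX_x=d^{\pi_0}(x)\mathrm{Adv}(x)/H,\qquad \mathbb EX_x^2\le d^{\pi_0}(x),\qquad|X_x|\le1 .$$
Apply Bernstein's inequality to $X_x$ and $X_x^2$ for all $x$ and $n\le K$. With probability at least $1-\delta/2$, each of $v_x$ and $\mathbb EX_x^2$ is at most twice the other plus $c\iota_0/n$, and
$$|\bar X_x-m_x|\le\mathrm{rad}_x\le c'\Big(\sqrt{d^{\pi_0}(x)\iota_0/n}+\iota_0/n\Big).$$

Suppose that the procedure stops at cell $x$. Then $|m_x-\bar X_x|\le\theta|\bar X_x|$, so $m_x$ and $\bar X_x$ have the same sign. The trajectory likelihood ratio of $\pi'$ to $\pi_0$ is
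$$1+\operatorname{sign}(\bar X_x)\mathbf 1\{S_h=s\}\big(\mathbf 1\{A_h=a\}-\pi_{0,h}(a|s)\big).$$
Thus $r(\pi')-r(\pi_0)=|m_x|$ and $G=\sigma|m_x|$, which gives $|G-\widehat G|\le\theta\widehat G$. Moreover $G\ge(1-\theta)\sigma\,\mathrm{rad}_x/\theta\ge\sigma/n$. Normalized costs differ by at most one, so $u(\nu)\ge u(\pi_0)-\sigma\ge0$.

Some cell has $d^{\pi_0}(x)\mathrm{Adv}(x)^2\ge\Gamma/D$. Since $|\mathrm{Adv}|\le H$, this cell satisfies
$$|m_x|\ge m_x^2/d^{\pi_0}(x)\ge\Gamma/(DH^2).$$
If episode $n_0$ is reached, it follows that $\mathrm{rad}_x\le\theta|m_x|/2$, which implies the stopping condition. □

## B COMPENSATION AND TRANSFER ANALYSIS

*Proof of lemma 4.* Block $j$ of segment $e$ is opened only if $2^j\le\min\{n_e,K\}$. So a phase has at most $(B+1)I$ blocks, and $\sum_j2^{j/4}\le6.3\,n_e^{1/4}$ within segment $e$. The fourth and second terms in (3) give, respectively,
$$\sum2\alpha\omega_j\le\frac{2\sqrt2\cdot6.3\,\chi}{576\,I}\le\frac\chi{32I},\qquad\sum\theta\alpha|\widehat g|\le(B+1)I\,\frac{\theta\chi}8=\frac\chi{32I}.$$
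Hence $\sum4\zeta/\widehat G\le\beta_\star/(4I)$, and the resting weight stays in $[3\beta_\star/4,\beta_\star]$.

The weight $\beta'$ differs from the midpoint of two consecutive resting weights by $\alpha|\widehat g|/\widehat G\le\beta_\star/8$. Therefore $5\beta_\star/8\le\beta'\le9\beta_\star/8$. Since $\alpha,\beta_\star\le1/4$, the weights in (4) are valid.

Under the stated hypotheses, the third term in (3) gives
$$u(\mu)\ge-\alpha[\omega_j-\widehat u(\rho)]_++\beta'\sigma\ge-\sigma\beta_\star/2+5\sigma\beta_\star/8\ge0 .$$

Put $g=r(\nu)-r(\rho)$ and $y=\alpha\widehat gG/\widehat G-\alpha g$. Then $|y|\le\alpha(2\omega_j+\theta|\widehat g|)=\zeta$. Since $r(\mu)=r(\nu)-\alpha g-\beta'G$, the reward changes by $2\zeta G/\widehat G+y$ on entering the block and by $2\zeta G/\widehat G-y$ on leaving it. Both changes are nonnegative because $G/\widehat G\ge1/2$. □

*Proof of theorem 5.* **Step 1: the good event.** Each sample mean concerns a policy fixed before its first sample. Branch coins are independent of the outcomes within a branch. Conditionally on the past, the samples are therefore a prefix of an i.i.d. stream. At most $2K$ streams are opened. By Hoeffding's inequality, every mean of $m\le K$ samples is accurate to $\sqrt{L/m}$, except with probability $4K^2e^{-2L}$.

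A branch of fixed weight $q$ is missed in $\lceil L/q\rceil$ consecutive episodes with probability at most $e^{-L}$. A union bound over starting episodes and branches shows that every wait is at most $2L/q$, except with probability $3Ke^{-L}$.

The routine sees only its own executions. Each run can thus be coupled to a complete stand-alone run, and all $I$ runs succeed except with probability $\delta/4$. The three failure probabilities sum to less than $\delta/2$. We work on the complementary event.

**Step 2: safety and monotonicity.** We show by induction that each phase starts with a feasible anchor, with $G\ge\gamma$ and $|G-\widehat G|\le\theta\widehat G$. This holds initially.

Trimming cannot lower the reward, since $G>0$, and resting policies are feasible. In block $j$ we have $2^j\le N^+$, so $\widehat r(\nu)$ is accurate to $\omega_j$. The same is true of $\widehat r(\rho)$ and $\widehat u(\rho)$, because $2^j-1\ge2^{j-1}$ for $j\ge1$ and $\omega_0\ge1$. Lemma 4 therefore applies to every block.

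At the audit, $v\ge[-u(\rho_{\rm out})]_+$. The proposed anchor is thus feasible, and its reward is at least $\underline r$. The estimate $\widehat r(\nu)$ is accurate to $\omega$. A replacement therefore raises both $r(\nu)$ and $G$ by at least $\eta$, and it raises the resting reward. Calibration restores $|G-\widehat G|\le\theta\widehat G$. This completes the induction and proves (1).

**Step 3: regret per episode.** We have $\omega\le\sigma\eta/2$ and $\ell(\rho_{\rm out})\le\eta$. By (2), $v\le2\sigma\eta$ and
$$\underline r\ge\widehat r-\omega-v/\sigma\ge r^\star-4\eta .$$
If the proposal is rejected, then $r(\nu)\ge\underline r-2\omega-\eta\ge r^\star-6\eta$. If it is accepted, the new anchor has reward at least $r^\star-4\eta$. Hence every phase starts with $r^\star-r(\nu)\le12\eta$ for its own value of $\eta$; this is trivial in the first phase.

After trimming, $\beta_\star G\le2\eta$. By monotonicity, each episode of the phase has normalized regret at most $14\eta$. The episodes after the last phase contribute at most $14$ in total.

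**Step 4: size of the reserve.** Over all phases, the blocks multiply $\beta$ by at least $(1-1/(4I))^I\ge3/4$. The accuracy $\eta$ decreases, $G$ never decreases, and $\widehat G\in[G/2,2G]$ at every trim. Consequently
$$\beta_\star\ge c\min\{1,\eta/G\},\qquad c'\min\{\gamma,\eta\}\le\chi\le\eta,\qquad\beta_\star\ge\chi/2 . \tag{5}$$

**Step 5: duration of a phase.** By (2) and step 3,
$$|\widehat g|\le12\eta+\ell(\rho)+2\omega_j,\qquad[\omega_j-\widehat u(\rho)]_+\le\sigma\ell(\rho)+2\omega_j .$$
Together with (3) and (5), this gives
$$\frac1\alpha\le\frac c\chi\Big(\eta+\ell(\rho)+\frac{\omega_j}\sigma+I\sqrt L\,Q^+2^{-3j/4}\Big).$$
Over the executions of segment $e$, the terms $\omega_j$ sum to at most $5\sqrt{Ln_e}$, and the terms $2^{-3j/4}$ sum to at most $7n_e^{1/4}$. Also $\sum_e\sqrt{n_e}\le(Q^+)^2$. Each execution takes at most $2L/\alpha$ episodes, and measuring takes $O(LN^+)$ episodes. So measuring and exploring together last at most
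$$\widetilde O\left(\frac{\eta N^++Z+(Q^+)^2/\sigma}{\chi}\right)=\widetilde O\left(\frac{U/\eta+U'}{\min\{\gamma,\eta\}}\right)$$
episodes. The audit terms were absorbed using $U\ge\sigma^{-2}$.

If $\eta\ge\gamma$, these episodes have normalized regret $\widetilde O((U+U')/\gamma)$. If $\eta<\gamma$, those among the first $k$ episodes have normalized regret
$$\widetilde O\big(\min\{\eta k,\ U/\eta+U'\}\big)\le\widetilde O\big(\sqrt{Uk}+U'\big).$$

During a calibration, the new gap satisfies $G\ge\max\{\gamma,\eta\}$, so (5) gives $\beta\ge c\eta/G$. The stopping rule holds by $m=O(L/(\theta G)^2)$. Calibration thus lasts $O(L^2/(\theta^2G\eta))$ episodes and has normalized regret $\widetilde O(B^2/\gamma)$. Summing over the $I$ phases proves the theorem. □

## C CONSTRUCTION OF THE CANDIDATE ROUTINE

All policies in this appendix are mixtures of Markov policies. The routine replaces each observed reward and cost by a Bernoulli draw with that mean. Values are unchanged, and outcomes now lie in a set of size $4S$. Define
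$$J_\lambda(\pi)=\frac{r(\pi)+\lambda u(\pi)-r^\star}{1+\Lambda},\qquad\bar\ell(\pi)=\frac{\ell(\pi)}{1+\Lambda}=-\min_{\lambda\in[0,\Lambda]}J_\lambda(\pi)\in[0,1].$$
Let $\varepsilon_t=2^{-t}$, and let $T$ be the first index with $\varepsilon_T\le\eta/(1+\Lambda)$. Then $\varepsilon_T\ge\sigma\eta/6$.

Put $\iota=c\log(2DI/(\varepsilon_T\delta))$ with $c$ large. We use polynomially many concentration inequalities in $D,\iota,1/\varepsilon_T$, each failing with probability $e^{-\Omega(\iota)}$. They hold together with probability at least $1-\delta/(4I)$, and the lemmas below are stated on that event. We represent the data by independent i.i.d. tapes, one per cell, whose $i$th entry is the outcome of the $i$th visit. Separate stages and folds use separate tapes.

### C.1 SCOUTING

Let $n(x)$ be the larger of $1$ and the number of visits to $x$. Let $\widehat P$ be the empirical model, chosen arbitrarily at unvisited cells. In this appendix, hats denote quantities computed in this model. Define
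$$\psi(\pi)=\sum_x\frac{d^\pi(x)}{n(x)},\qquad\widehat\psi(\pi)=\sum_x\frac{\widehat d^\pi(x)}{n(x)},\qquad F(\pi)=\frac{r(\pi)-\Lambda[-u(\pi)]_+}{1+\Lambda}.$$

**Lemma 8 (Crude comparison).** *With $\Psi=cD(SH\iota)^2$, at every time during scouting and for all $\pi$ and $x$,*
$$\widehat d^\pi(x)\le3d^\pi(x)+\Psi\psi(\pi),\qquad d^\pi(x)\le3\widehat d^\pi(x)+\Psi\psi(\pi),$$
$$\psi(\pi)/\Psi\le\widehat\psi(\pi)\le\Psi\psi(\pi),\qquad|\widehat F(\pi)-F(\pi)|\le\sqrt{\Psi\psi(\pi)} .$$

*Proof.* For each outcome $y$, write $p_{\min}=\min\{P_x(y),\widehat P_x(y)\}$. Bernstein's inequality gives $P_x(y)\le2\widehat P_x(y)+c\iota/n(x)$, and hence
$$|\widehat P_x(y)-P_x(y)|\le c\Big(\sqrt{p_{\min}\iota/n(x)}+\iota/n(x)\Big)\le\frac{p_{\min}}H+\frac{c'H\iota}{n(x)} .$$
So every $[0,1]$-valued function $W$ satisfies $\widehat P_xW\le(1+1/H)P_xW+cSH\iota/n(x)$.

For a Markov policy $\pi$, apply this with $W$ equal to the probability under $\widehat P$ of reaching a given cell from the next state. Unrolling over the stages yields $\widehat d^\pi(x)\le3d^\pi(x)+cSH\iota\,\psi(\pi)$. Exchanging the models yields $d^\pi(x)\le3\widehat d^\pi(x)+cSH\iota\,\widehat\psi(\pi)$. Both bounds extend to mixtures by linearity. Summing them with weights $1/n(x)\le1$ shows that $\psi$ and $\widehat\psi$ are within a factor $cDSH\iota$ of each other. This proves all but the last claim.

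The total variation distance between $P_x$ and $\widehat P_x$ is at most $c\sqrt{S\iota/n(x)}$. By coupling and Cauchy–Schwarz, the two trajectory laws of $\pi$ are within $c\sqrt{SH\iota\,\psi(\pi)}$. This bounds the errors in $r$ and $u$, and hence in $F$. □

Scouting lasts $N_{\rm s}=\lceil6c_2^2D^2\Psi^4/\varepsilon_T\rceil$ executions, where the universal constant $c_2\ge100$ is fixed in appendix C.3. Put $\tau=\sqrt{N_{\rm s}}$. At the start of a segment, freeze the counts and the model, and choose a policy maximizing $\widehat F+\tau\widehat\psi$. This is a linear program over occupancies. End the segment when some $n(x)$ has doubled. There are at most $1+D\log_2N_{\rm s}$ segments.

**Lemma 9 (Scouting guarantee).** *The sum of $\bar\ell$ over scouting executions is at most $3\Psi^2\sqrt{N_{\rm s}}$. For the final counts, the affine function $z=\Psi\psi$ satisfies*
$$z(\pi)\le\frac{\varepsilon_T+\bar\ell(\pi)}{c_2D}\qquad\text{for every }\pi. \tag{6}$$

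*Proof.* Let $\pi_i$ be the policy of execution $i$, and let $\psi_i$ be defined by its frozen counts. Combine the optimality of $\pi_i$ with lemma 8 and the bound $\sqrt{\Psi\psi}\le\tau\psi/(2\Psi)+\Psi^2/(2\tau)$. Since $F+\bar\ell$ is constant, every $\pi$ satisfies
$$\bar\ell(\pi_i)+\frac{\tau}{2\Psi}\psi_i(\pi)\le\bar\ell(\pi)+2\tau\Psi\,\psi_i(\pi_i)+\frac{\Psi^2}\tau . \tag{7}$$

Frozen counts are at least half the current counts. The reciprocals of the frozen counts therefore sum to at most $2D(2+\log N_{\rm s})$ over all visits. The contribution of execution $i$ lies in $[0,H]$ and has conditional mean $\psi_i(\pi_i)$. The multiplicative Chernoff bound for adapted variables gives $\sum_i\psi_i(\pi_i)\le cD\iota\le\Psi$.

Summing (7) with $\pi=\pi^\star$ proves the first claim. For the second, choose $i$ with $\psi_i(\pi_i)\le\Psi/N_{\rm s}$. Counts only grow, so (7) gives
$$z(\pi)\le\frac{2\Psi^2\bar\ell(\pi)}{\sqrt{N_{\rm s}}}+\frac{6\Psi^4}{N_{\rm s}} .$$
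The choice of $N_{\rm s}$ yields (6). □

From now on, $\widehat d$ refers to the final scouting model.

### C.2 ESTIMATION FROM ONE SEGMENT

Fix a policy $\rho$ and a number $\xi\in(0,1/D]$. Execute $\rho$ in three folds of $M=\lceil\iota/(D\xi^2)\rceil$ episodes each. Let $M_j(x)$ be the number of visits to $x$ in fold $j$. Set $m(x)=\lfloor M_1(x)/4\rfloor$ if $M_1(x)\ge M\xi/2$, and $m(x)=0$ otherwise.

The first $m(x)$ outcomes at each cell in fold 2 define the *planning model*. The first $m(x)$ outcomes in fold 3 define the *test model*. A fixed default law is used when $m(x)=0$ or too few outcomes are available.

Let $\widetilde P$ be one of these models, and let $f$ be a function of the outcome with values in $[0,1/H]$. Starting from $W_{H+1}=0$, put $W(x)=\widetilde P_x(f+W_{h+1})$. Define $W_h(s)$ either by maximizing $W(s,a,h)$ over $a$, or by averaging it under a Markov policy $\pi'$. Put
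$$\Delta(x)=W_h(s)-W(x),\qquad E(x)=(\widetilde P_x-P_x)(f+W_{h+1}).$$
Telescoping along a true trajectory gives, for every $\pi$,
$$\mathbb EW_1(S_1)-V_f^\pi=\langle d^\pi,\Delta+E\rangle . \tag{8}$$

**Lemma 10 (Residual width).** *Suppose that $f$ and $\pi'$ are independent of the tapes defining $\widetilde P$. There is a universal $c_3\ge1$ such that*
$$\langle d^\pi,|E|\rangle\le w(\pi):=c_3\xi\big(D+\Phi(\pi)\big),\qquad\Phi(\pi):=\sum_x\frac{d^\pi(x)}{d^\rho(x)+\xi}.$$
*This holds for all $\pi$ in the maximizing case, and for $\pi=\pi'$ in the averaging case.*

*Proof.* Since $M\xi\ge\iota$, Chernoff's bound gives $|M_j(x)-Md^\rho(x)|\le M(d^\rho(x)+\xi)/10$ for all $j$ and $x$. If $m(x)>0$, then $d^\rho(x)\ge\xi/3$, and it follows that $M_2(x),M_3(x)\ge m(x)$. So both models equal those defined by the first $m(x)$ tape entries. If $d^\rho(x)\ge\xi$, then $m(x)\ge M(d^\rho(x)+\xi)/20$.

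Condition on fold 1. In a model defined by tape entries, $W_{h+1}$ is independent of the stage-$h$ tapes. Let $\mathrm{Var}_x$ be the variance of $f+W_{h+1}\in[0,1]$ under $P_x$. Apply Bernstein's inequality where $d^\rho(x)\ge\xi$, and use $|E(x)|\le1$ elsewhere. Since $\iota/M\le D\xi^2\le\xi$, every cell satisfies
$$|E(x)|\le c\sqrt{\frac{D\xi^2\,\mathrm{Var}_x}{d^\rho(x)+\xi}}+\frac{c\,\xi}{d^\rho(x)+\xi}.$$
Put $\mathcal E=\langle d^\pi,|E|\rangle$ and $\mathcal V=\sum_xd^\pi(x)\mathrm{Var}_x$. By Cauchy–Schwarz,
$$\mathcal E\le c\sqrt{D\xi^2\Phi(\pi)\mathcal V}+c\,\xi\Phi(\pi).$$

We next bound $\mathcal V$. We have $\mathrm{Var}_x\le P_xW_{h+1}^2+2/H-W(x)^2+2|E(x)|$. Summing and shifting the stage index gives
$$\mathcal V\le2+2\mathcal E+\sum_xd^\pi(x)\big(W_h(s)^2-W(x)^2\big).$$
In the averaging case, the last sum is nonpositive by Jensen's inequality. In the maximizing case, it is at most $2\langle d^\pi,\Delta\rangle\le2+2\mathcal E$ by (8). Thus $\mathcal V\le4+4\mathcal E$. Substitute this bound, solve for $\mathcal E$, and use $D\xi^2\le\xi$. □

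### C.3 HALVING THE LOSS

Let $c_1=13000$, $c_2=100c_3(1+c_1)$ and $\xi_t=\varepsilon_t/(c_2D)$. We construct $\rho_0,\dots,\rho_T$ such that
$$\bar\ell(\rho_t)\le\varepsilon_t,\qquad\sum_x\frac{d^\pi(x)}{d^{\rho_t}(x)+\xi_t}\le c_1D\Big(1+\frac{\bar\ell(\pi)}{\varepsilon_t}\Big)\quad\text{for every }\pi. \tag{9}$$

**Designs.** For a cell function $\Delta$ with values in $[0,1]$, let $\mathrm{Design}(\Delta,\epsilon,\xi)$ be a Markov policy $\rho$ maximizing
$$-\langle\widehat d^\rho,\Delta\rangle+\frac\epsilon D\sum_x\log\big(\widehat d^\rho(x)+\xi\big).$$
This objective is concave on the occupancy polytope of the scouting model. First-order optimality gives, for every $\pi$,
$$\langle\widehat d^\rho,\Delta\rangle+\frac\epsilon D\sum_x\frac{\widehat d^\pi(x)}{\widehat d^\rho(x)+\xi}\le\epsilon+\langle\widehat d^\pi,\Delta\rangle . \tag{10}$$

We also need to pass from $\widehat d$ to $d$. Suppose that $\bar\ell(\rho)\le\varepsilon_t$ and that $\rho'$ has weight at least $1/2$ in $\rho$. By (6), $z(\rho)\le2\xi_t$. Lemma 8 then gives $\widehat d^{\rho'}+\xi_t\le2\widehat d^\rho+\xi_t\le6(d^\rho+\xi_t)$. Using $d^\pi\le3\widehat d^\pi+z(\pi)$ and (6) again,
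$$\sum_x\frac{d^\pi(x)}{d^\rho(x)+\xi_t}\le18\sum_x\frac{\widehat d^\pi(x)}{\widehat d^{\rho'}(x)+\xi_t}+D\Big(1+\frac{\bar\ell(\pi)}{\varepsilon_t}\Big). \tag{11}$$
Take $\rho_0=\mathrm{Design}(0,1,\xi_0)$. Then (10) and (11) prove (9) for $t=0$.

**One round.** For $t<T$, write $\varepsilon=\varepsilon_t$ and proceed as follows.

1. Run the segment of appendix C.2 with $(\rho_t,\xi_t)$.
2. Divide $[0,\Lambda]$ into $\lceil100/\varepsilon\rceil$ equal intervals. For each grid point $\lambda$, run the maximizing recursion in the planning model with $f=(R+\lambda(1-C))/((1+\Lambda)H)$. Call its gaps $\Delta_\lambda$ and its residuals $E_\lambda$.
3. Set $\rho^\lambda=\mathrm{Design}(\Delta_\lambda,\varepsilon/100,\xi_{t+1})$. Let $\check u_\lambda$ be the normalized slack of $\rho^\lambda$ in the test model.
4. Choose a distribution $q$ on the grid. If $\check u_0\ge0$, use the point mass at $0$. Otherwise, if $\check u_\Lambda\le0$, use the point mass at $\Lambda$. Otherwise, mix two adjacent grid points so that $\mathbb E_q\check u_\lambda=0$.
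5. Set $\rho_{t+1}=\mathbb E_q\rho^\lambda$.

**Lemma 11 (Induction).** *If (9) holds at $t<T$, then it holds at $t+1$.*

*Proof.* Write $\rho=\rho_{t+1}$. By (9), (6) and the choice of $c_2$, every $\pi$ satisfies
$$w(\pi)\le\frac{\varepsilon+\bar\ell(\pi)}{100},\qquad Dz(\pi)\le\frac{\varepsilon+\bar\ell(\pi)}{100}. \tag{12}$$
The true value of the signal in step 2 differs from $J_\lambda(\pi)$ by a constant independent of $\pi$. By (8) and lemma 10, there are numbers $v_\lambda$ such that, for every $\pi$,
$$v_\lambda-J_\lambda(\pi)=\langle d^\pi,\Delta_\lambda+E_\lambda\rangle,\qquad\langle d^\pi,|E_\lambda|\rangle\le w(\pi). \tag{13}$$
Take $\pi=\pi^\star$. Since $J_\lambda(\pi^\star)\ge0$ and $\Delta_\lambda\ge0$, we get $v_\lambda\ge-\varepsilon/100$.

*Loss.* A greedy policy uses only cells with $\Delta_\lambda=0$, so (10) gives $\langle\widehat d^{\rho^\lambda},\Delta_\lambda\rangle\le\varepsilon/100$. Apply (13) to $\rho^\lambda$, use lemma 8, and average over $q$. Because $z$ and $w$ are affine,
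$$\mathbb E_qv_\lambda-\mathbb E_qJ_\lambda(\rho^\lambda)\le\frac{3\varepsilon}{100}+Dz(\rho)+w(\rho).$$

Each $\rho^\lambda$ is independent of the test tapes. Lemma 10 with $f=C/H$ therefore gives $|\check u_\lambda-u(\rho^\lambda)|\le w(\rho^\lambda)$ at all grid points. Hence $|\mathbb E_q\check u_\lambda-u(\rho)|\le w(\rho)$.

By step 4, any support point $\lambda_0$ of $q$ minimizes $\lambda'\mapsto\lambda'\,\mathbb E_q\check u_\lambda$ over $[0,\Lambda]$. It follows that $J_{\lambda_0}(\rho)\le-\bar\ell(\rho)+w(\rho)$. The grid spacing gives $\mathbb E_qJ_\lambda(\rho^\lambda)\le J_{\lambda_0}(\rho)+\varepsilon/100$. Combining these bounds with (12),
$$\mathbb E_qv_\lambda+0.97\,\bar\ell(\rho)\le0.07\,\varepsilon .$$
Every $v_\lambda$ is at least $-0.01\varepsilon$, so $\bar\ell(\rho)\le\varepsilon/2$. For the same reason, a grid point $\lambda$ with $q$-weight at least $1/2$ has $v_\lambda\le\varepsilon$.

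*Coverage.* Fix such a $\lambda$. By (12) and (13), every $\pi$ satisfies $\langle d^\pi,\Delta_\lambda\rangle\le2(\varepsilon+\bar\ell(\pi))$. By lemma 8 and (12), $\langle\widehat d^\pi,\Delta_\lambda\rangle\le7(\varepsilon+\bar\ell(\pi))$. Then (10) gives
$$\sum_x\frac{\widehat d^\pi(x)}{\widehat d^{\rho^\lambda}(x)+\xi_{t+1}}\le701D\Big(1+\frac{\bar\ell(\pi)}\varepsilon\Big).$$
Apply (11) at $t+1$ with $\rho'=\rho^\lambda$, and note that $18\cdot701+1\le c_1$. □

*Proof of theorem 6.* Output $\rho_T$, which has $\ell(\rho_T)\le\eta$. The number of segments is at most $1+D\log_2N_{\rm s}+T=\widetilde O(D)$. Round $t$ has the predetermined length $\widetilde O(D/\varepsilon_t^2)$, and $N_{\rm s}=\widetilde O(\mathrm{poly}/\eta)$. By lemma 9 and (9), we may take $N,Z,Q$ with
$$\eta N=\widetilde O\Big(\frac D{\sigma^2\eta}+\mathrm{poly}\Big),\qquad Z=\widetilde O\Big(\frac D{\sigma^2\eta}+\frac{\mathrm{poly}}{\sqrt\eta}\Big),\qquad\frac{Q^2}\sigma=\widetilde O\Big(\frac{\sqrt D}{\sigma^2\eta}+\frac{\mathrm{poly}}{\sqrt\eta}\Big).$$
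Finally, $\mathrm{poly}/\sqrt\eta\le1/\eta+\mathrm{poly}^2$. □

## D PROOF OF THE INSTANCE-WISE LOWER BOUND

If $k_0=0$, the claim follows from feasibility. Assume $k_0\ge1$, so that $H\Gamma\le10^{-3}$.

**Step 1: a nearby flat model.** Let $\mathcal B=\{x:|\mathrm{Adv}(x)|>1/8\}$. In $\mathcal M$, the baseline visits $\mathcal B$ with probability at most $64\Gamma$. Define $\mathcal M'$, again with independent Bernoulli rewards, as follows.

- For $x\notin\mathcal B$, subtract $\mathrm{Adv}(x)$ from the reward mean and keep the law of $(C,S')$.
- For $x=(s,a,h)\in\mathcal B$, replace the reward mean and the law of $(C,S')$ by their averages in $\mathcal M$ under $\pi_{0,h}(\cdot|s)$.

All reward means lie in $[1/8,7/8]$. Let $V_h$ be the baseline's reward value function in $\mathcal M$. Every cell of $\mathcal M'$ satisfies $P'_x(R+V_{h+1})=V_h(s)$. Hence every policy has reward value $V_r^{\pi_0}$ in $\mathcal M'$.

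Couple the baseline's states, actions and costs in the two models until the first visit to $\mathcal B$. Its cost values then differ by at most $64H\Gamma$, so $\mathcal M'$ satisfies assumption 1. Its occupancy $d'$ in $\mathcal M'$ satisfies
$$\sum_{x\in\mathcal B}d'(x)\le64H\Gamma,\qquad\sum_{x\notin\mathcal B}d'(x)\mathrm{Adv}(x)^2\le\Gamma+64\Gamma\cdot\frac H{64}\le2H\Gamma. \tag{14}$$

**Step 2: the learner rarely moves in the flat model.** Let $d_k$ be the occupancy of $\mu_k$ in $\mathcal M'$, and put $d_0=d'$. For $\varphi\in[-1,1]^D$ and $0<t\le1/8$, let $\mathcal M'_t$ add $t\varphi$ to the reward means. This model also satisfies assumption 1.

Under any policy, the trajectory laws in $\mathcal M'$ and $\mathcal M'_t$ are within total variation $Ht$. By the flat Bellman identity, the value of $\mu_k$ in $\mathcal M'_t$ is therefore within $2H^2t^2$ of $V_r^{\pi_0}+t\langle d_k,\varphi\rangle$.

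Fix $\epsilon>0$ and consider the event that $\langle d_k-d_{k-1},\varphi\rangle<-\epsilon$ for some $k\le K$. If $t<\epsilon/(4H^2)$, this event violates (1) in $\mathcal M'_t$. Its probability in $\mathcal M'$ is thus at most $0.1+KHt$. Letting $t\to0$ and then $\epsilon\to0$ gives
$$\mathbb P_{\mathcal M'}\big(\langle d_k-d_{k-1},\varphi\rangle<0\text{ for some }k\le K\big)\le0.1 .$$
Now average over $\varphi$ uniform on the cube. If the occupancy ever changes, its first change has negative inner product with $\varphi$ with probability $1/2$. Hence
$$\mathbb P_{\mathcal M'}(d_k=d'\text{ for all }k\le K)\ge0.8 .$$

**Step 3: transfer to $\mathcal M$.** Let $\mathcal A$ be the event that $d_k=d'$ for all $k\le k_0$ and that $\mathcal B$ is not visited in these episodes. By (14),
$$\mathbb P_{\mathcal M'}(\mathcal A)\ge0.8-64H\Gamma k_0\ge0.73 .$$
Stop the interaction when a policy with $d_k\ne d'$ is selected, when a cell of $\mathcal B$ is reached but its outcome has not yet been seen, or when episode $k_0$ ends. The stopped transcript determines whether $\mathcal A$ occurs.

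Before stopping, the two models differ only in their Bernoulli rewards. A visit to $x$ contributes KL divergence at most $\frac{16}3\mathrm{Adv}(x)^2$ from $\mathcal M'$ to $\mathcal M$. By the chain rule and (14), the divergence between the stopped transcripts is at most $\frac{32}3H\Gamma k_0\le0.011$. Pinsker's inequality gives $\mathbb P_{\mathcal M}(\mathcal A)\ge0.65$.

**Step 4: values on $\mathcal A$.** Let $\mu$ have occupancy $d'$ in $\mathcal M'$. Apply the same stopping argument to a single episode. The full trajectory laws of $\mu$ in the two models are then within total variation
$$64H\Gamma+\sqrt{16H\Gamma/3}\le5\sqrt{H\Gamma},$$
where we used $H\Gamma\le10^{-3}$. So $V_r^\mu\le V_r^{\pi_0}+5\sqrt{H^3\Gamma}$ in $\mathcal M$. On $\mathcal A$, this applies to $\mu_1,\dots,\mu_{k_0}$.

With probability at least $0.55$, both $\mathcal A$ and (1) hold in $\mathcal M$. Feasibility then makes the remaining regret terms nonnegative, which proves theorem 7. □
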